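\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Private Information Retrieval with Rewritable\\ Side Information Under Storage Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a user that privately retrieves a long sequence of messages, one per round, from $N$ replicated and non-colluding databases holding $K$ long messages. Between rounds, the user keeps a cache of size $S$ messages. Wei and Ulukus showed that the best cache made of message prefixes lowers the download cost by the fraction $S/K$. We ask how much more can be saved in the long run if the cache is arbitrarily coded, hidden from the databases, and rewritten after every round. As in their model, privacy is perfect, the queries are independent of the message contents, and private randomness is not charged to the cache. For $N\geq2$, $S\geq1$ and $K\to\infty$, we prove that no scheme, linear or not, saves more than $(1+\frac{1}{\sqrt N})\frac{N}{N-1}+o(1)$ times what prefix caching saves. The constant is below $3.42$ and tends to $1$ as $N$ grows. We achieve the factor $\frac{N}{N-1}-o(1)$ when, in addition, $S=o(K)$ and no demand repeats within $(1-\frac1N+\epsilon)K$ rounds, for a fixed $\epsilon>0$. For $N=1$, we determine the optimal cost to within one message for all $K$ and $S$. When $2S$ is an integer, it is $\frac{K}{2S+1}\pm1$, compared with $K-S$ for prefix caching.
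\end{abstract}

\section{Introduction}

We consider private information retrieval (PIR) by a user that has limited storage and returns to the databases many times. In each round, the user wants one of $K$ messages, and no single database may learn anything about the sequence of demands. Whatever the user downloads can serve as side information later, provided that it fits in a cache of size $S$ messages. Since this side information comes from earlier demands, the identities of the messages behind it have to remain private as well. We measure efficiency by the long-run number of downloaded bits per desired bit.

Wei and Ulukus \cite{WU} asked what such a user should keep, and solved the problem for a single retrieval when the cache consists of prefixes of messages. The best choice is to keep the fraction $S/K$ of every message, which gives the normalized download cost
\begin{align}\label{eq_WU}
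\left(1-\frac SK\right)\Psi,\qquad\text{where}\quad \Psi=1+\frac1N+\dots+\frac{1}{N^{K-1}}.
\end{align}
Their cache is never used up, so this cost can be sustained forever. In this work, we study how far \eqref{eq_WU} can be improved in the long run when every restriction on the form of the cache is removed.

We introduce the question with $K=1000$ messages and $S=1$. With $N=2$ databases, \eqref{eq_WU} is about $1.998$. A user that instead stores secret random parities of the messages, which we call hints, can make its next retrieval at cost $1$. However, a hint is exposed by the query that uses it. Can the user make new hints out of its downloads quickly enough to keep this advantage? Can it do better with some other coded cache? Our converse shows that every strategy has long-run cost at least $1.99$. With $N=1$ database, the answer is quite different. Here \eqref{eq_WU} equals $999$, whereas we show that the optimal long-run cost lies between $332$ and $334$.

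\textit{Related Work:} PIR was introduced in \cite{Chor}, and Sun and Jafar \cite{SJ} showed that its optimal cost without a cache is $\Psi$. Tandon \cite{Tandon} showed that \eqref{eq_WU} is optimal when the cache is any function of the messages that is known to the databases. PIR with private side information was formulated in \cite{Kadhe} and solved for several databases in \cite{CWJ}. Uncoded caches at hidden positions are studied in \cite{WBU}, and coded side information with hidden coefficients in \cite{PCSI,LJ}. These works treat one retrieval. Several demands made at once are treated in \cite{MPIR}. Successive demands from one database are treated in \cite{Online}, for scalar-linear schemes, with each demand protected individually and with no storage limit.

In cryptography, users that keep hints are studied under the names stateful PIR and PIR with client preprocessing \cite{PPY,CK,Piano}, mainly in order to reduce computation. For one database, Ishai, Shi and Wichs \cite{ISW} proved an amortized communication lower bound of order $K/S$; see \cite{HPY} for a recent extension, and \cite{WR} for a scheme of matching order. To our knowledge, the sharp constant was not known. For $N\geq2$, the cost is at most $\frac{N}{N-1}$ even without a cache, so the question is the size of the saving. We know of no earlier converse for this saving that exploits the reuse of a hidden, rewritable cache.

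\textit{In the present paper,} we bound the saving for every such cache. For $N\geq2$, $S\geq1$ and large $K$, it is $\Theta(S/K)$, and prefix caching is optimal within a factor that tends to $1$ with the number of databases. The main tool is an induction in two variables, the number of rounds and the number of unknown messages, which obeys Pascal's rule. We also construct a scheme that makes its hints at no download cost. For $S=o(K)$, and for demands that do not repeat too soon, it beats \eqref{eq_WU}, and its saving is asymptotically within the factor $1+1/\sqrt N$ of the converse. We do not close this last gap. For $N=1$, our bounds differ by at most two messages for all parameters, and they coincide for $S\leq\frac13$.

\section{System Model}

There are $N$ non-communicating databases. Each stores the same $K\geq2$ independent messages $W_1,\dots,W_K$, and each message consists of $L$ uniform bits. We write $[K]=\{1,\dots,K\}$, $W_U=(W_i)_{i\in U}$, $x^+=\max\{x,0\}$, and
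\begin{align}
q=1-\frac1N .
\end{align}

The user makes $T$ retrievals, with demands $\theta=(\theta_1,\dots,\theta_T)$. For $0\leq M\leq K-1$, we call $\theta$ \emph{admissible} if each demand differs from the $M$ demands before it. Thus, $M=0$ allows all sequences. For $M>0$, we have the condition of \cite{Kadhe,CWJ} that the user does not ask for one of the $M$ messages to which it has had access, here the $M$ most recent ones. All entropies below are evaluated for a fixed admissible $\theta$.

The user has private randomness $R$, independent of the messages. In the prefetching phase, it fills its cache with an arbitrary function $Z_0$ of $(R,W_{[K]})$. In round $t$, it sends database $n$ a query $Q_{n,t}$, which is a function of $(R,\theta_{1:t})$. As in \cite{WU}, the queries are therefore independent of the messages. Database $n$ returns an answer $A_{n,t}$, which is a function of $(Q_{n,t},W_{[K]})$. The user must decode its demand, which gives the reliability constraint
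\begin{align}\label{eq_rel}
H(W_{\theta_t}\mid R,Z_{t-1},A_{1:N,t})=o(L).
\end{align}
It then replaces the cache by an arbitrary function $Z_t$ of $(R,\theta_{1:t},Z_{t-1},A_{1:N,t})$. For a given $S\in[0,K]$, the storage constraint is
\begin{align}\label{eq_sto}
H(Z_t\mid R)\leq SL,\qquad 0\leq t\leq T.
\end{align}
The randomness, the past demands, and the working memory within a round are not charged.

The privacy constraint requires that, for every $n$ and all admissible $\theta,\theta'$,
\begin{align}\label{eq_priv}
\left(Q^{[\theta]}_{n,1:T},A^{[\theta]}_{n,1:T},W_{[K]}\right)\sim\left(Q^{[\theta']}_{n,1:T},A^{[\theta']}_{n,1:T},W_{[K]}\right),
\end{align}
where $\sim$ denotes equality in distribution. This protects the current demand jointly with the identities of all the messages retrieved earlier.

The normalized download cost of a scheme is
\begin{align}
D=\frac{1}{TL}\sum_{t=1}^T\sum_{n=1}^N H(A_{n,t}\mid Q_{n,t}),
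\end{align}
which does not depend on $\theta$ by \eqref{eq_priv}. For fixed $T$, we take the infimum of the limiting cost over sequences of schemes with $L\to\infty$. The long-run cost $D_M^*(S)$ is the lower limit of this infimum as $T\to\infty$. Free prefetching does not affect $D^*_M(S)$, because the user could download all the messages once. Repeating the scheme of \cite{WU} with fresh randomness shows that $D^*_M(S)$ is at most \eqref{eq_WU}.

\section{Main Results and Discussions}

Our first theorem is a lower bound for two or more databases.

\begin{theorem}\label{Thm1}
Let $N\geq2$, and let $X_K$ be binomial with $K$ trials and success probability $q$. For every $M$, every $S$, and every integer $1\leq v\leq K-1$,
\begin{align}\label{eq_T1}
D_M^*(S)\geq\frac{N}{N-1}\left[1-\left(1+\frac{1}{\sqrt N}\right)\frac Sv-\Pr(X_K\leq v)\right].
\end{align}
\end{theorem}

The last term is negligible until $v$ comes close to $qK$. The next theorem achieves a cost of the same form, with about the same denominator.

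\begin{theorem}\label{Thm2}
Let $N\geq2$, let $1\leq m\leq\frac{NK}{N+1}$ be an integer, and define
\begin{align}\label{eq_lambda}
\lambda_j=\left\lceil q(K+1)+\frac{j-1}{N^2}\right\rceil,\qquad \bar\lambda=\frac1m\sum_{j=1}^m\lambda_j,\qquad S_m=\frac{m\bar\lambda}{N(\lambda_1+m)}.
\end{align}
If $\lambda_m\leq M+1$ and $S\leq S_m$, then
\begin{align}\label{eq_T2}
D_M^*(S)\leq\frac{N}{N-1}\left(1-\frac{S}{\bar\lambda}\right).
\end{align}
\end{theorem}

For one database, let $\phi(S)=\frac{1}{2S+1}$ when $2S$ is an integer, and interpolate linearly in between. That is, for $u=1,2,\dots$,
\begin{align}\label{eq_phi}
\phi(S)=\frac{2(u-S)}{u(u+1)},\qquad \frac{u-1}{2}\leq S\leq\frac u2 .
\end{align}

\begin{theorem}\label{Thm3}
Let $N=1$. For all $K$, $M$ and $S$,
\begin{align}\label{eq_T3}
K\phi(S)-1\leq D_M^*(S)\leq (K-1)\phi(S)+1.
\end{align}
Moreover, $D_M^*(S)=K(1-S)$ for $S\leq\frac13$.
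\end{theorem}

The lower bounds are proved in Section~\ref{Sec_Conv}, and the upper bounds in Section~\ref{Sec_Ach}. To compare them with \cite{WU}, we divide the best possible saving by the saving of prefix caching:
\begin{align}
\Gamma=\frac{\Psi-D_M^*(S)}{\Psi S/K}.
\end{align}

\begin{corollary}\label{Cor1}
Fix $N\geq2$, and let $K\to\infty$ with $1\leq S\leq K$ and any $M$. Then
\begin{align}\label{eq_C1}
1\leq\Gamma\leq\left(1+\frac{1}{\sqrt N}\right)\frac{N}{N-1}+o(1).
\end{align}
If also $S=o(K)$ and $M\geq(q+\epsilon)K$ for a fixed $\epsilon>0$, then $\Gamma\geq\frac{N}{N-1}-o(1)$.
\end{corollary}

\begin{Proof}
The bound $\Gamma\geq1$ follows from \eqref{eq_WU}. In Theorem~\ref{Thm1}, take $v=\lfloor qK-\sqrt{K\ln K}\rfloor$. Hoeffding's inequality gives $\Pr(X_K\leq v)\leq K^{-2}$. Since $\Psi=(1-N^{-K})/q$, we obtain
\begin{align}
(1-N^{-K})\,\Gamma\leq\left(1+\frac1{\sqrt N}\right)\frac Kv+\frac{1}{KS},
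\end{align}
which proves \eqref{eq_C1}. For the last claim, take $m=\lceil2NS\rceil=o(K)$ in Theorem~\ref{Thm2}. Both $\bar\lambda$ and $\lambda_m$ equal $(q+o(1))K$. For large $K$, we thus have $\lambda_m\leq M+1$ and $m\leq\lambda_1\leq\bar\lambda$, so that $S_m\geq\frac{m}{2N}\geq S$. Hence, $\Psi-D^*_M(S)\geq\frac1q(S/\bar\lambda-N^{-K})$, and the claim follows.
\end{Proof}

\begin{remark}
For $T=1$, a cache of size $\frac1N$ already gives cost $1$; see Section~\ref{Sec_ex2}. By Corollary~\ref{Cor1}, sustaining cost $1$ with $N\geq2$ databases requires $S\geq\left(\frac{q}{N+\sqrt N}-o(1)\right)K$. Thus, Theorem~\ref{Thm1} cannot be obtained by applying a single-retrieval converse to each round.
\end{remark}

\begin{remark}
Let $N=2$ and $K\to\infty$, and suppose that the target cost is $\frac53$. Prefix caching needs $S\approx0.167K$. If $M\geq0.57K$, then Theorem~\ref{Thm2} with $m\approx K/4$ needs $S\approx\frac{17}{192}K\approx0.089K$. By Theorem~\ref{Thm1}, every scheme needs $S\geq0.048K$.
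\end{remark}

\begin{remark}
The converse never uses the fact that the demands arrive one at a time. The lower bounds therefore hold even if the user knows all of $\theta$ before prefetching.
\end{remark}

\section{Converse Proof}\label{Sec_Conv}

Fix a scheme with $T\geq K$ rounds and cost $D$. We examine windows of consecutive rounds that start after round $s$, where $s$ is uniform on $\{0,\dots,T-K\}$. Since $R$ determines the queries and is independent of the messages,
\begin{align}\label{eq_view}
H(A_{n,s+1:s+t}\mid R,W_U)=H(A_{n,s+1:s+t}\mid Q_{n,s+1:s+t},W_U).
\end{align}
By \eqref{eq_priv}, this quantity is the same for all admissible $\theta$. This is where privacy enters the proof.

For $0\leq t,k\leq K$, let $F_t(k)$ be \eqref{eq_view} divided by $L$ and averaged over $s$, over $n\in[N]$, and over all $U\subseteq[K]$ with $|U|=K-k$. In words, $F_t(k)$ is the entropy of $t$ consecutive answers of one database when $k$ messages are unknown. With $d=\frac{T}{T-K+1}D$, the chain rule gives
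\begin{align}\label{eq_inc}
F_0(k)=0,\qquad 0\leq F_t(k)-F_{t-1}(k)\leq\frac dN .
\end{align}

The first lemma accounts for the interference in a window. It charges the cache only once, at the start of the window, since all later cache contents are computed from that one and the answers.

\begin{lemma}[Window interference bound]\label{Lem1}
There is $\sigma=S+o(1)\geq0$, as $L\to\infty$, such that for all $1\leq u\leq j\leq K$,
\begin{align}\label{eq_L1}
N\sum_{t=1}^u\big[F_t(j+1-t)-F_{t-1}(j+1-t)\big]\geq u-\sigma+F_u(j-u).
\end{align}
\end{lemma}

For $u=1$ and $S=0$, this is the induction step of \cite{SJ}, which \cite[Lemma~2]{WU} extends to prefix caches. Charging the cache once for a batch of demands is also the starting point of \cite{ISW,HPY}. The additional feature here is that each answer on the left is conditioned on the earlier answers of its own database and on the earlier desired messages.

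\begin{Proof}
Fix $s$ and a permutation $\pi$ of $[K]$. Let $\theta$ be the sequence of period $K$ with $\theta_{s+t}=\pi(t)$ for $t\in[K]$. It is admissible for every $M\leq K-1$. For $0\leq t\leq u$, define
\begin{align}
U_t&=[K]\setminus\{\pi(t+1),\dots,\pi(j)\},\\
Y_t&=(Z_s,A_{1:N,s+1:s+t}),\qquad h_t=H(Y_t\mid R,W_{U_t}).
\end{align}
Note that $U_t$ is obtained by adding $\pi(t)$ to $U_{t-1}$.

The cache $Z_{s+t-1}$ is a function of $(R,Y_{t-1})$. Hence, \eqref{eq_rel} gives $H(W_{\pi(t)}\mid R,Y_t)=o(L)$. As $W_{\pi(t)}$ is independent of $(R,W_{U_{t-1}})$,
\begin{align}\label{eq_L1a}
H(Y_t\mid R,W_{U_{t-1}})=I(W_{\pi(t)};Y_t\mid R,W_{U_{t-1}})+h_t\geq L-o(L)+h_t .
\end{align}
On the other hand,
\begin{align}
H(Y_t\mid R,W_{U_{t-1}})&=h_{t-1}+H(A_{1:N,s+t}\mid Y_{t-1},R,W_{U_{t-1}})\\
&\leq h_{t-1}+\sum_{n=1}^NH(A_{n,s+t}\mid A_{n,s+1:s+t-1},R,W_{U_{t-1}}),\label{eq_L1b}
\end{align}
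where \eqref{eq_L1b} uses subadditivity and drops part of the conditioning. We combine \eqref{eq_L1a} with \eqref{eq_L1b} and sum over $t$, to obtain
\begin{align}\label{eq_L1c}
\sum_{t=1}^u\sum_{n=1}^NH(A_{n,s+t}\mid A_{n,s+1:s+t-1},R,W_{U_{t-1}})\geq uL-o(L)-h_0+h_u .
\end{align}
Here $h_0\leq SL$ by \eqref{eq_sto}, and $h_u\geq H(A_{n,s+1:s+u}\mid R,W_{U_u})$ for every $n$.

After these substitutions, each entropy in \eqref{eq_L1c} is of the form \eqref{eq_view}, or is a difference of two such terms. It therefore depends on $\pi$ only through the conditioning set. If $\pi$ is uniform, then $U_t$ is uniform among the sets of size $K-(j-t)$. Averaging over $\pi$, $s$ and $n$, and dividing by $L$, gives \eqref{eq_L1}. The $o(L)$ terms are uniform, since there are finitely many demand sequences for fixed $T$.
\end{Proof}

One could now treat the $u$ rounds as a single multi-message retrieval, and iterate as in \cite{MPIR}. That uses up $u$ messages per step, so only a bounded number of steps is available when $u$ is proportional to $K$. We instead use the diagonal sums
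\begin{align}
B_j(u)=\sum_{t=1}^uF_t(j+1-t),\qquad 0\leq j\leq K,\quad 0\leq u\leq\min\{j+1,K\},
\end{align}
for which a step uses up a single message. Indeed, for $1\leq u\leq j$,
\begin{align}
\sum_{t=1}^uF_{t-1}(j+1-t)=B_{j-1}(u-1),\qquad F_u(j-u)=B_{j-1}(u)-B_{j-1}(u-1),
\end{align}
so \eqref{eq_L1} is equivalent to
\begin{align}\label{eq_pascal}
NB_j(u)\geq B_{j-1}(u)+(N-1)B_{j-1}(u-1)+u-\sigma .
\end{align}

\begin{lemma}[Binomial induction lemma]\label{Lem2}
Let $N\geq2$, and let $X_j$ be binomial with $j$ trials and success probability $q$. Whenever $B_j(u)$ is defined,
\begin{align}\label{eq_L2}
(N-1)B_j(u)\geq\binom{u+1}{2}\Pr(X_j\geq u)-\sigma u .
\end{align}
\end{lemma}

\begin{Proof}
We use induction on $j$. If $u=0$, both sides vanish. If $u=j+1$, the probability is zero and $B_j(u)\geq0$. These two cases include $j=0$. For $1\leq u\leq j$, we multiply \eqref{eq_pascal} by $q$ and apply the induction hypothesis:
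\begin{align}
(N-1)B_j(u)&\geq\frac1N\left[\binom{u+1}{2}\Pr(X_{j-1}\geq u)-\sigma u\right]\notag\\
&\qquad+q\left[\binom u2\Pr(X_{j-1}\geq u-1)-\sigma(u-1)\right]+q(u-\sigma)\\
&\geq\binom{u+1}{2}\left[\frac1N\Pr(X_{j-1}\geq u)+q\Pr(X_{j-1}\geq u-1)\right]-\sigma u,\label{eq_L2a}
\end{align}
where \eqref{eq_L2a} holds because $\binom u2P+u\geq\binom{u+1}{2}P$ for $P\leq1$. The bracket in \eqref{eq_L2a} equals $\Pr(X_j\geq u)$.
\end{Proof}

\subsection{Two or More Databases}

Let $\delta=1-qd$. We bound $B_K(u)$ from above and compare the result with Lemma~\ref{Lem2}. By \eqref{eq_inc}, $F_t(K-t)\leq td/N$. Also, \eqref{eq_L1} with $j=K$, together with \eqref{eq_inc}, gives
\begin{align}
F_t(K-t)\leq t(d-1)+\sigma=\frac{td}{N}-(t\delta-\sigma).
\end{align}
Both bounds hold for $t=0$ as well. One more application of \eqref{eq_inc} yields
\begin{align}
F_{t+1}(K-t)\leq\frac{(t+1)d}{N}-(t\delta-\sigma)^+,\qquad 0\leq t\leq K-1 .
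\end{align}
Let $u=v+1\leq K$. Summing over $0\leq t\leq v$, and using $(N-1)d/N=1-\delta$, we get
\begin{align}
(N-1)B_K(u)\leq\binom{u+1}{2}(1-\delta)-(N-1)\sum_{t=0}^v(t\delta-\sigma)^+ .
\end{align}
Let $\eta=\delta-\Pr(X_K\leq v)$. By Lemma~\ref{Lem2} with $j=K$,
\begin{align}\label{eq_key}
\binom{u+1}{2}\eta+(N-1)\sum_{t=0}^v(t\delta-\sigma)^+\leq\sigma u .
\end{align}

We claim that $v\eta\leq(1+1/\sqrt N)\sigma$. This is clear if $v\eta\leq\sigma$. Otherwise $\delta\geq\eta>0$, and
\begin{align}
\sum_{t=0}^v(t\delta-\sigma)^+\geq\int_0^v(t\eta-\sigma)^+\,\mathrm dt=\frac{(v\eta-\sigma)^2}{2\eta}.
\end{align}
We substitute this into \eqref{eq_key}, use $\binom{u+1}{2}\geq u^2/2$, and multiply by $2\eta$, which gives
\begin{align}
(u\eta-\sigma)^2+(N-1)(v\eta-\sigma)^2\leq\sigma^2 .
\end{align}
Since $u\eta-\sigma\geq v\eta-\sigma>0$, it follows that $N(v\eta-\sigma)^2\leq\sigma^2$, as claimed. Therefore,
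\begin{align}
qd\geq1-\left(1+\frac1{\sqrt N}\right)\frac\sigma v-\Pr(X_K\leq v).
\end{align}
Letting $L\to\infty$ and then $T\to\infty$ proves Theorem~\ref{Thm1}.

\subsection{One Database}

For $N=1$, define $y_t=F_t(K+1-t)-F_t(K-t)$ for $t\in[K]$. Then \eqref{eq_pascal} with $j=K$ reads
\begin{align}\label{eq_one}
\sum_{t=1}^uy_t\geq u-\sigma,\qquad 1\leq u\leq K .
\end{align}
Write $A=A_{1,s+1:s+t}$. The quantity $y_t$ is the average of $I(W_i;A\mid R,W_U)/L$ over $s$, over $|U|=t-1$, and over $i\notin U$. In particular, $y_t\leq1$. Since the messages are independent,
\begin{align}
\sum_{i\notin U}I(W_i;A\mid R,W_U)\leq I(W_{[K]\setminus U};A\mid R,W_U)\leq H(A\mid R,W_U).
\end{align}
Averaging and using \eqref{eq_inc} gives $(K+1-t)y_t\leq td$. Adding $(t-1)y_t\leq t-1$, we obtain
\begin{align}\label{eq_y}
Ky_t\leq td+t-1\leq t(d+1).
\end{align}
By \eqref{eq_one} and \eqref{eq_y},
\begin{align}
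d+1\geq K\,\frac{2(u-\sigma)}{u(u+1)},\qquad 1\leq u\leq K .
\end{align}
Letting $L\to\infty$ and then $T\to\infty$, and comparing with \eqref{eq_phi}, proves the lower bound in \eqref{eq_T3} for $S\leq K/2$. For larger $S$, we have $K\phi(S)<1$, and the bound is trivial. Finally, \eqref{eq_one} with $u=1$ and the first inequality in \eqref{eq_y} give $d\geq K(1-\sigma)$, and hence $D^*_M(S)\geq K(1-S)$. We note that a similar summation over the positions in a list of demands underlies the coded caching converse of \cite{YMA}.

\section{Achievability Proof}\label{Sec_Ach}

All our schemes are linear over $\mathbb F_2$, and their answers and caches have fixed lengths. A \emph{slice} is a fixed set of $\ell$ bit positions, taken in all $K$ messages. We denote its content by $x\in\mathbb F_2^{K\ell}$. A \emph{mask} is a vector $a\in\mathbb F_2^{K\ell}$, and its \emph{value} is $\langle a,x\rangle$. A \emph{hint} is the cached value of a uniform mask that has not yet been used in a query.

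Querying with shifted uniform masks goes back to \cite{Chor,Shah}. Keeping secret parities for later queries, and computing them from a streamed copy of the messages, are standard in PIR with preprocessing \cite{PPY,CK,Piano}. We add two ingredients. First, different slices run the same schedule at different phases, so that the cache needs to hold only the average storage over a period. Second, for $N\geq2$, the retrievals themselves take the place of the stream.

\subsection{Motivating Examples}

\subsubsection{$N=1$ Database and $S=\frac13$}\label{Sec_ex1}

Let $L=3$. In every round, the user downloads two of the three bits of each message. Let $o_i$ be the position of $W_i$ that it omits. At the end of the round, the user picks $c_i$ uniformly from the other two positions, independently for each $i$, and caches the single bit $\sum_iW_i(c_i)$. The first such bit is prefetched, with $o_i=1$.

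In the next round, the user downloads positions $o_i$ and $c_i$ of every undesired message. From the desired message $W_k$, it downloads the two positions other than $c_k$. The cached sum then reveals $W_k(c_k)$. For every message, desired or not, the newly omitted position is uniform over the two positions other than $o_i$, independently of the past queries and of the other messages. Hence, \eqref{eq_priv} holds.

The cost is $\frac{2K}{3}$. Longer messages are handled three bits at a time. Applying the scheme to a fraction $3S$ of each message, and downloading the rest, gives the cost $K(1-S)$ for $S\leq\frac13$. This is a self-renewing form of the hidden alignment used in \cite{LJ}.

\subsubsection{$N=2$ Databases}\label{Sec_ex2}

Let $e$ and $e'$ be the unit vectors of two desired bits. Without a hint, the user sends $a+e$ and $a$ to the two databases, and pays two bits for one desired bit. With a hint for $a$, it sends $a+e$ and $a+e'$, and pays two bits for two. In the same way, with $N$ databases, $L/N$ hints give one retrieval at cost $1$.

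A round without hints gives the user $2\ell$ linear equations on a slice, namely $\ell$ desired bits and $\ell$ mask values. About $K/2$ rounds with distinct demands therefore determine the whole slice. The user has no room for these equations, but it can keep a running random sum of them in one bit. Once the equations span the slice, this bit is a hint. A hint thus costs no download, but it occupies the cache for about $K/2$ rounds. For general $N$, this time is about $qK$, the same quantity that limits $v$ in Theorem~\ref{Thm1}.

\subsection{General Achievable Scheme for One Database}

Let $p\geq1$ and $L=p$, and let slice $i$ consist of the $i$th bit of every message. In each round $t\equiv i\pmod p$, the user downloads all $K$ bits of slice $i$. It draws $p-1$ independent uniform masks and caches their values. In each of the next $p-1$ rounds, it takes one of these masks $a$, and sends $a+e$, where $e$ is the unit vector of the desired bit. It subtracts the hint from the answer, and then erases the hint. The hints needed before the first download of a slice are prefetched.

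The schedule is fixed, and the vectors sent are independent and uniform for every $\theta$. Hence, \eqref{eq_priv} holds. Each round downloads $K+p-1$ bits. After each round, the $p$ slices hold $p-1,p-2,\dots,0$ hints, in some order. Dividing by $L=p$,
\begin{align}
S=\frac{p-1}{2},\qquad D=1+\frac{K-1}{p}=1+(K-1)\phi(S).
\end{align}
Longer messages are handled in blocks. Dividing them between the schemes for $p$ and $p+1$ gives the intermediate values of $S$. Together with Section~\ref{Sec_ex1}, this completes the proof of Theorem~\ref{Thm3}.

\subsection{General Achievable Scheme for Two or More Databases}

Let $p=\lambda_1+m$, and let $\ell$ be a multiple of $N(N-1)$. We take $L=p\ell$ and form $p$ slices, which use independent randomness. A slice is served by two kinds of rounds.

\begin{itemize}
\item In a \emph{plain round}, the $\ell$ desired bits are split into groups of $N-1$. For a group with unit vectors $e_1,\dots,e_{N-1}$, the user draws a uniform mask $a$. It sends $a+e_n$ to database $n<N$, and $a$ to database $N$. The download is $\frac{N\ell}{N-1}$ bits.
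\item In a \emph{hinted round}, the desired bits are split into groups of $N$. For a group with unit vectors $e_1,\dots,e_N$, the user takes a hint with mask $a$, and sends $a+e_n$ to database $n$. The download is $\ell$ bits.
\end{itemize}

Each database returns the inner products of its vectors with $x$. After either kind of round, the user knows the values of the $\ell$ desired unit vectors and of all the masks of that round. We call these vectors the \emph{equations} of the round.

A period consists of $\lambda_1$ plain rounds followed by $m$ hinted rounds. Slice $i\in[p]$ begins with $i-1$ additional plain rounds, and then repeats this period. The \emph{window} of the $j$th hinted round consists of the $\lambda_j$ rounds just before it. By \eqref{eq_lambda} and $m\leq\frac{NK}{N+1}$, we have $j-1\leq\lambda_j\leq\lambda_1+j-1$. The window therefore lies within the period, and it contains $j-1$ hinted rounds and $\lambda_j-j+1$ plain rounds.

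Each of the $\ell/N$ hints for a hinted round is built during its window. The mask and the cached bit both start at zero. For every equation in the window, the user tosses a fresh fair coin. On heads, it adds the equation to the mask, and its value to the cached bit. The mask is a function of $R$ and the past demands, so only the bit is stored. If the equations in the window fail to span $\mathbb F_2^{K\ell}$, the user replaces the mask by a fresh uniform vector, and we count this as an error.

\textit{Privacy:} Fix $\theta$. The coins of a hint affect no mask that is used before that hint. A uniformly random combination of a spanning family is uniform. Hence, whether or not a replacement occurs, each mask is uniform conditioned on all the masks before it. All the masks used are therefore independent and uniform. Each database receives each mask once, shifted by a vector determined by $\theta$. Its queries are thus independent and uniform as well, which proves \eqref{eq_priv}.

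\textit{Reliability:} Since $\lambda_j\leq M+1$, the demands in a window are distinct. Their unit vectors span $\lambda_j\ell$ coordinates. By \eqref{eq_lambda}, the number of masks in the window is
\begin{align}
\ell\left(\frac{\lambda_j-j+1}{N-1}+\frac{j-1}{N}\right)=\frac{\ell}{N-1}\left(\lambda_j-\frac{j-1}{N}\right)\geq(K-\lambda_j)\ell+\ell .
\end{align}
By a union bound over hyperplanes, their projections fail to span the other $(K-\lambda_j)\ell$ coordinates with probability less than $2^{-\ell}$. If no window fails, then all the cached values, and hence all the decoded bits, are correct. The total error probability is at most $pT2^{-\ell}$, and \eqref{eq_rel} follows from Fano's inequality as $\ell\to\infty$.

\textit{Storage and download:} The hints for the $j$th hinted round are in the cache at the end of exactly $\lambda_j$ rounds of a period. At any time, the slices that have started their periods are at distinct phases, and the others use no storage. The cache therefore holds at most
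\begin{align}
\frac{\ell}{N}\sum_{j=1}^m\lambda_j=S_mL
\end{align}
bits. The additional initial rounds are negligible as $T\to\infty$, so the long-run cost is
\begin{align}
\frac1p\left(\frac{N\lambda_1}{N-1}+m\right)=\frac{N}{N-1}\left(1-\frac{m}{Np}\right)=\frac{N}{N-1}\left(1-\frac{S_m}{\bar\lambda}\right).
\end{align}
For $S<S_m$, we apply the scheme to a fraction $S/S_m$ of each message, and use plain rounds on the rest. This gives \eqref{eq_T2}, and proves Theorem~\ref{Thm2}.

In all these schemes, the same queries may be applied to many parallel blocks of the messages. The randomness and the upload are then negligible compared with $L$.

\section{Conclusion}

In this paper, we studied how far the prefix caching of \cite{WU} can be improved over a long sequence of retrievals by a hidden, coded and rewritable cache. With one database, the cost falls from $K-S$ to $K\phi(S)\pm1$, where $\phi(S)=\frac{1}{2S+1}$ when $2S$ is an integer. With $N\geq2$ databases, $S\geq1$ and $K\to\infty$, the saving grows by a factor of at most $(1+\frac1{\sqrt N})\frac{N}{N-1}$. The factor $\frac{N}{N-1}$ is achievable when also $S=o(K)$ and demands do not repeat within $(1-\frac1N+\epsilon)K$ rounds. We have not determined the exact factor for $N\geq2$, and our improved scheme for that case does not cover arbitrarily repeated demands.

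\begin{thebibliography}{99}

\bibitem{WU} Y.-P. Wei and S. Ulukus, ``The capacity of private information retrieval with private side information under storage constraints,'' arXiv:1806.01253, 2018.

\bibitem{Chor} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' \emph{Journal of the ACM}, vol.~45, no.~6, 1998.

\bibitem{SJ} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{Tandon} R. Tandon, ``The capacity of cache aided private information retrieval,'' in \emph{Allerton Conference}, 2017.

\bibitem{Kadhe} S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb, and A. Sprintson, ``Private information retrieval with side information,'' arXiv:1709.00112, 2017.

\bibitem{CWJ} Z. Chen, Z. Wang, and S. A. Jafar, ``The capacity of $T$-private information retrieval with private side information,'' arXiv:1709.03022, 2017.

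\bibitem{WBU} Y.-P. Wei, K. Banawan, and S. Ulukus, ``Fundamental limits of cache-aided private information retrieval with unknown and uncoded prefetching,'' arXiv:1709.01056, 2017.

\bibitem{PCSI} F. Kazemi, E. Karimi, A. Heidarzadeh, and A. Sprintson, ``Private information retrieval with private coded side information: The multi-server case,'' arXiv:1906.11278, 2019.

\bibitem{LJ} Y. Lu and S. A. Jafar, ``On single server private information retrieval with private coded side information,'' arXiv:2202.07693, 2022.

\bibitem{MPIR} K. Banawan and S. Ulukus, ``Multi-message private information retrieval: Capacity results and near-optimal schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~10, 2018.

\bibitem{Online} F. Kazemi, E. Karimi, A. Heidarzadeh, and A. Sprintson, ``Single-server single-message online private information retrieval with side information,'' arXiv:1901.07748, 2019.

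\bibitem{PPY} S. Patel, G. Persiano, and K. Yeo, ``Private stateful information retrieval,'' in \emph{ACM CCS}, 2018.

\bibitem{CK} H. Corrigan-Gibbs and D. Kogan, ``Private information retrieval with sublinear online time,'' in \emph{EUROCRYPT}, 2020.

\bibitem{Piano} M. Zhou, A. Park, W. Zheng, and E. Shi, ``Piano: Extremely simple, single-server PIR with sublinear server computation,'' in \emph{IEEE Symposium on Security and Privacy}, 2024.

\bibitem{ISW} Y. Ishai, E. Shi, and D. Wichs, ``PIR with client-side preprocessing: Information-theoretic constructions and lower bounds,'' in \emph{CRYPTO}, 2024.

\bibitem{HPY} A. Hoover, G. Persiano, and K. Yeo, ``Lower bounds for PIR with preprocessing from blackbox cryptography,'' arXiv:2607.06451, 2026.

\bibitem{WR} Z. Wang and L. Ren, ``Single-server client preprocessing PIR with tight space-time trade-off,'' Cryptology ePrint Archive, Paper 2024/1845, 2024.

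\bibitem{YMA} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019.

\bibitem{Shah} N. B. Shah, K. V. Rashmi, and K. Ramchandran, ``One extra bit of download ensures perfectly private information retrieval,'' in \emph{IEEE ISIT}, 2014.

\end{thebibliography}

\end{document}
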